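# A ONE-ITERATION PROOF OF THE CONVERGENCE RATE OF FORWARD-BACKWARD ATOMIC NORM MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Greedy methods for atomic-norm constrained problems build a signal one atom at a time. Rao, Shah, Wright, and Nowak showed that the $1/T$ convergence rate survives when atoms may also be discarded, provided each removal gives back only part of the latest gain. In this paper, we prove their theorem by examining a single iteration: the one at which the error, weighted by elapsed time, is largest. There the usual descent inequality yields the rate after one subtraction, so no recurrence has to be solved. The proof is self-contained and gives a smaller bound than the original. Finally, an example determines how the smoothness constant in the original statement must be normalized.

***Index Terms*—** Atomic Norm, Frank-Wolfe Method, Greedy Approximation, Convergence Rate

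## 1. INTRODUCTION

Sparse vectors, low-rank matrices, and sums of a few sinusoids are all short combinations of elements from a known dictionary. Atomic norms [1] turn the recovery of such signals into a convex program, which the Frank-Wolfe method [2] solves by adding one atom per iteration [3]. Rao, Shah, Wright, and Nowak [4] appended a backward step that removes atoms, and showed that the error still decays like $1/T$.

The usual proofs of such rates have two parts. The first is a descent inequality relating consecutive errors. The second carries that inequality through the whole run, in one of three ways:

- One can propose a closed-form bound and verify, by induction and an estimate of rational functions, that it propagates. This is the standard presentation [5, 6, 7]. The version closest to the present setting, in which steps make only a fraction of the full progress, is [8, Theorem C.1].
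- One can choose an admissible step proportional to the error, derive a quadratic recursion, and solve it with a lemma on sequences such as the one in [9]. This route produces the constant in [4], and is followed in the journal version [10].
- One can multiply the inequalities by suitable weights, add them, and estimate the resulting sum [11].

In this paper, we replace the second part by a choice of iteration. Where the weighted error is largest, the algorithm has just made little relative progress. A greedy step makes little relative progress only when the error is already small. The constant then comes out of a cancellation, with no bound to guess, no sequence lemma, and no sum.

The descent inequality is classical [2, 3, 5], and its use with backward steps is due to [4]; we derive it in full. Our trial step length is the one in [8]. Asking whether a time-scaled error rises or falls is also an old device, applied to the quadratic recursion in [12]. Our contribution is to apply it directly to the descent inequality at a maximizing index, where the error terms cancel exactly.

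## 2. NOTATIONS AND PROBLEM SETUP

Let $\mathcal A$ be a bounded set of atoms in a real inner product space, and fix $\tau>0$. The atomic norm and the feasible set are

$$\|\boldsymbol x\|_{\mathcal A}=\inf\Big\{\sum_{\boldsymbol a}c_{\boldsymbol a}:\ \boldsymbol x=\sum_{\boldsymbol a\in\mathcal A}c_{\boldsymbol a}\boldsymbol a,\ c_{\boldsymbol a}\ge0\Big\},\qquad S=\{\boldsymbol x:\|\boldsymbol x\|_{\mathcal A}\le\tau\}.$$

For $\mathcal B\subset\mathcal A$, the set $\mathrm{co}(\mathcal B,\tau)\subset S$ consists of the nonnegative combinations of $\mathcal B$ with coefficient sum at most $\tau$. The problem is to minimize a convex differentiable function $f$ over $S$. The main example is $f(\boldsymbol x)=\frac12\|\boldsymbol y-\boldsymbol\Phi\boldsymbol x\|_2^2$.

We take the origin to lie in the closed convex hull of $\mathcal A$. This is automatic when $\|\cdot\|_{\mathcal A}$ is a norm. It is implicit in [4], and [10] assumes the stronger condition $\mathcal A=-\mathcal A$. For every $\boldsymbol g$, the number $m=\inf_{\boldsymbol a\in\mathcal A}\langle\boldsymbol g,\boldsymbol a\rangle$ is then nonpositive, and expanding $\boldsymbol x$ in atoms gives

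$$\langle\boldsymbol g,\boldsymbol x\rangle\ge m\|\boldsymbol x\|_{\mathcal A}\ge m\tau\qquad\text{for all }\boldsymbol x\in S.\tag{1}$$

Section 3 recalls the algorithm, and Section 4 proves the rate. Section 5, which the proof does not use, treats the normalization of the smoothness constant. Section 6 concludes.

## 3. ALGORITHM

We restate the method of [4] with its steps renumbered. Ties may be broken arbitrarily.

**Algorithm 1** (Forward-backward method [4]). Fix $\eta\in(0,1)$ and an atom $\boldsymbol a_0$. Start from $\boldsymbol x_0=\tau\boldsymbol a_0$ and $\mathcal A_0=\{\boldsymbol a_0\}$. For $t=1,2,\dots$, do the following.

*Forward step*

1. Select $\boldsymbol a_t\in\arg\min_{\boldsymbol a\in\mathcal A}\langle\nabla f(\boldsymbol x_{t-1}),\boldsymbol a\rangle$, and put $\mathcal A_t=\mathcal A_{t-1}\cup\{\boldsymbol a_t\}$.
2. Let $\hat{\boldsymbol x}_t$ minimize $f$ on the segment from $\boldsymbol x_{t-1}$ to $\tau\boldsymbol a_t$.
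3. Take any $\tilde{\boldsymbol x}_t=\sum c_{\boldsymbol a}\boldsymbol a\in\mathrm{co}(\mathcal A_t,\tau)$ with $f(\tilde{\boldsymbol x}_t)\le f(\hat{\boldsymbol x}_t)$.

*Backward step*

4. Let $\boldsymbol b\in\mathcal A_t$ minimize $f(\tilde{\boldsymbol x}_t-c_{\boldsymbol b}\boldsymbol b)$.
5. Take any $\bar{\boldsymbol x}_t\in\mathrm{co}(\mathcal A_t\setminus\{\boldsymbol b\},\tau)$ with $f(\bar{\boldsymbol x}_t)\le f(\tilde{\boldsymbol x}_t-c_{\boldsymbol b}\boldsymbol b)$.
6. If $f(\bar{\boldsymbol x}_t)\le\eta f(\boldsymbol x_{t-1})+(1-\eta)f(\tilde{\boldsymbol x}_t)$, set $\boldsymbol x_t=\bar{\boldsymbol x}_t$ and delete $\boldsymbol b$ from $\mathcal A_t$. Otherwise set $\boldsymbol x_t=\tilde{\boldsymbol x}_t$.

All that we need from Steps 3–6 is that $\boldsymbol x_t\in S$ and

$$f(\boldsymbol x_t)\le\eta f(\boldsymbol x_{t-1})+(1-\eta)f(\hat{\boldsymbol x}_t).\tag{2}$$

If the removal is accepted, (2) follows from Steps 3 and 6. If it is rejected, (2) follows from $f(\boldsymbol x_t)\le f(\hat{\boldsymbol x}_t)\le f(\boldsymbol x_{t-1})$.

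## 4. ANALYSIS

Fix any norm $\|\cdot\|$. The bound involves two constants.

**Definition.** $L\ge0$ is a *smoothness constant* of $f$ on $S$ if

$$f(\boldsymbol z)\le f(\boldsymbol x)+\langle\nabla f(\boldsymbol x),\boldsymbol z-\boldsymbol x\rangle+\tfrac L2\|\boldsymbol z-\boldsymbol x\|^2\qquad\text{for all }\boldsymbol x,\boldsymbol z\in S.\tag{3}$$

For least squares and the Euclidean norm, one can take $L=\|\boldsymbol\Phi^T\boldsymbol\Phi\|$. The normalization (3) is the one used in the proof in [4]. The definition printed there omits the factor $\frac12$, and Section 5 shows that the theorem is false unless this factor is restored.

**Definition.** $R=\sup_{\boldsymbol a\in\mathcal A}\|\boldsymbol a\|$, so that $\|\boldsymbol x\|\le\tau R$ on $S$.

**Theorem 4.1.** *Let $f$ be convex with smoothness constant $L$, let $\boldsymbol x^\star$ minimize $f$ over $S$, and suppose that $B=f(\boldsymbol x_0)-f(\boldsymbol x^\star)>0$. Every run of Algorithm 1 with $\eta=\frac12$ satisfies, for all $T\ge1$,*

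$$f(\boldsymbol x_T)-f(\boldsymbol x^\star)\ \le\ \frac{\max\{2B,\ 16L\tau^2R^2\}}{T+2}\ \le\ \frac{2(B+2L\tau^2R^2)^2}{BT}.\tag{4}$$

The right-hand expression is the bound of [4, Theorem 4.1]. If $B=0$, that expression is undefined, and every iterate is optimal by (2).

*Proof.* Write $h_t=f(\boldsymbol x_t)-f(\boldsymbol x^\star)$ and $C=2L\tau^2R^2$. Choose $t\in\{0,\dots,T\}$ to maximize $(t+2)h_t$. If $t=0$, the maximum is $2B$. We show that otherwise it is at most $8C$.

Put $\boldsymbol x=\boldsymbol x_{t-1}$ and $\boldsymbol d=\tau\boldsymbol a_t-\boldsymbol x$, so that $\|\boldsymbol d\|\le2\tau R$. By (1) and convexity,

$$\langle\nabla f(\boldsymbol x),\boldsymbol d\rangle\le\langle\nabla f(\boldsymbol x),\boldsymbol x^\star-\boldsymbol x\rangle\le-h_{t-1}.$$

For $\gamma\in[0,1]$, Step 2 and (3) therefore give $f(\hat{\boldsymbol x}_t)\le f(\boldsymbol x+\gamma\boldsymbol d)\le f(\boldsymbol x)-\gamma h_{t-1}+C\gamma^2$. By (2),

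$$h_t\le h_{t-1}-(1-\eta)\big(\gamma h_{t-1}-C\gamma^2\big).\tag{5}$$

Set $\eta=\frac12$ and $\gamma=4/(t+3)\le1$, multiply by $t+3$, and use the choice of $t$:

$$(t+3)h_t\ \le\ (t+1)h_{t-1}+\frac{8C}{t+3}\ \le\ (t+2)h_t+\frac{8C}{t+3}.$$

Subtracting $(t+2)h_t$ leaves $h_t\le8C/(t+3)$, so the maximum is at most $8C$. This proves the first inequality in (4). The second holds because $(B+C)^2\ge\max\{B^2,4BC\}$. $\square$

**Other values of $\eta$.** For any $\eta\in(0,1)$, maximize $w_th_t$ instead, where $w_t=t+2\eta/(1-\eta)$. If the maximizer $t$ is positive, then $\gamma=2/((1-\eta)(w_t+1))\le1$, and (5) gives

$$(w_t+1)h_t-\frac{4C}{(1-\eta)(w_t+1)}\ \le\ w_{t-1}h_{t-1}\ \le\ w_th_t.$$

The same subtraction yields $w_th_t\le4C/(1-\eta)$. If $t=0$, the maximum is $2\eta B/(1-\eta)$. Hence

$$f(\boldsymbol x_T)-f(\boldsymbol x^\star)\le\frac{\max\{2\eta B,\ 8L\tau^2R^2\}}{(1-\eta)T+2\eta}.$$

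## 5. AN EXAMPLE ON NORMALIZATION

Read literally, the definition printed in [4] gives $L_0=L/2$, where $L$ is the least constant in (3). We exhibit an admissible run with $\eta=\frac12$ that violates the bound of [4] when $L_0$ is used in place of $L$.

### 5.1. The Instance

Take $\mathcal A=\{\pm\boldsymbol e_1,\dots,\pm\boldsymbol e_4\}$, $\tau=1$, and the $\ell_1$ norm, so that $R=1$. For $\boldsymbol x=(p,q,r,s)$, let

$$u=p-q-r-s-\tfrac12,\qquad f(\boldsymbol x)=u^2+q+100(1-p-q-r-s).$$

Then $L=2$ and $L_0=1$. On $S$ we have $1-p-q-r-s\ge|q|-q$, so $f\ge0$. The feasible points

$$\boldsymbol z(h)=\big(\tfrac34,\ h,\ \tfrac14-h,\ 0\big),\qquad 0\le h\le\tfrac14,$$

satisfy $f(\boldsymbol z(h))=h$, so the optimal value is $0$. We start at $\boldsymbol x_0=\boldsymbol e_2$, which gives $B=13/4$.

On $S$, every entry of $\nabla f=(2u,\,1-2u,\,-2u,\,-2u)-100(1,1,1,1)$ lies in $[-103,-96]$. Thus Step 1 never selects an atom $-\boldsymbol e_i$, and deleting a term $c\,\boldsymbol e_i$ raises $f$ by between $96c$ and $103c$.

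### 5.2. The Run

*First iteration.* Step 1 selects $\boldsymbol e_1$. On the search segment, $f=(\frac12-2q)^2+q$, which is least at $(\frac78,\frac18,0,0)$. We keep this point in Step 3 and use plain deletion in Step 5. The deletion costs at least $12>B$ and is rejected.

*Second iteration.* Now $u=\frac14$, and Step 1 may select $\boldsymbol e_3$. On the search segment, $f=(1-7\gamma)^2/16+(1-\gamma)/8$, whose minimum is $83/784>1/10$. So Step 3 may return $\boldsymbol z(1/10)$. Plain deletion costs at least $9.6>B$ and is again rejected.

*Later iterations.* Suppose the iterate is $\boldsymbol z(h)$ with $0<h\le1/10$, and the basis is $\{\boldsymbol e_1,\boldsymbol e_2,\boldsymbol e_3\}$. Since $u=0$, Step 1 may select $\boldsymbol e_4$. On the search segment, $f=(1-\gamma)h+9\gamma^2/4$, with minimum $h-h^2/9$ at $\gamma=2h/9$. We keep this point in Step 3.

The coefficient of $\boldsymbol e_4$ is $\gamma$, and the other three are at least $(1-\gamma)h>2\gamma$. So Step 4 picks $\boldsymbol e_4$. Plain deletion gives a value of at least $h-h^2/9+96\gamma>h$. Step 5 may therefore return $\boldsymbol z(h-h^2/18)$, which Step 6 accepts with equality.

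Along this run, $1/h_{t+1}-1/h_t=1/(18-h_t)$ for $t\ge2$. Hence $h_t\to0$ and $Th_T\to18$, whereas

$$\frac{2(B+2L_0\tau^2R^2)^2}{B}=\frac{441}{26}<17.$$

The failure persists for the Euclidean norm. In the coordinates $(p-q-r-s,\varepsilon q,\varepsilon r,\varepsilon s)$, the run is unchanged, $L_0=1$, and $R^2=1+\varepsilon^2$, with $\varepsilon>0$ as small as we wish.

## 6. CONCLUSIONS AND FURTHER RESEARCH

The convergence theorem of [4] follows from one use of the descent inequality, at the iteration where the weighted error peaks. The argument covers every backward parameter $\eta\in(0,1)$, and its bound stays finite as the initial error tends to zero.

The run in Section 5 exploits the freedom allowed in Steps 1, 3, and 5. It would be interesting to know whether specific reoptimization rules, such as a fixed number of projected gradient steps, guarantee a smaller constant.
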